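# A Short Proof of the Limit Theorem for BCES Regression with Measurement Errors and Intrinsic Scatter

Claude

*Autonomous unpublished manuscript*

## Abstract

A short proof is given that the BCES slope and intercept of Akritas & Bershady (1996) are consistent and jointly asymptotically normal, and that their estimated covariance matrix is consistent. We assume that a) the observations are independent and identically distributed, b) the true variables and the errors have finite second moments, with a nonconstant explanatory variable, and c) the asymptotic variance asserted for the slope is finite. Under a) and b), condition c) is also necessary. The errors may be correlated, and their size may depend on the true values.

The proof rests on an exact scalar identity that holds for each observation. Its average gives the normal limit, and its root mean square gives the consistency of the estimated variance. No linearization, matrix inversion or fourth moment is needed. The inverse, bisector and orthogonal lines are covered when the true variables are correlated and c) holds for both the direct and the inverse slope.

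## 1. Introduction

Astronomical scaling relations are usually fitted to points that carry individual error bars in both coordinates, and that would not lie on a line even if measured perfectly. For such data Akritas & Bershady (1996, AB hereafter) proposed the BCES estimators (bivariate correlated errors and intrinsic scatter). Their main theorem says that the slope and intercept are asymptotically normal, with variances that can be estimated from two explicit sequences $\hat\xi_{1i}$ and $\hat\zeta_{1i}$. Their proof linearizes a sample covariance, a sample variance and a quotient. The algebra that combines these expansions, and the consistency of the variance estimates, are left to the reader.

Related estimators have a long history in statistics (Fuller 1987, §3.1; see also Sullivan 2001). The simplest general treatment known to us uses the normal equations and the "sandwich" variance (White 1980; Stefanski & Boos 2002). Kuchibhotla, Brown & Buja (2018, KBB hereafter) give a compact account for ordinary least squares. There an exact matrix identity yields normality, and a separate expansion, bounded with higher moments, handles the variance estimate.

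The work closest to ours is Martsynyuk (2007). Her equations (9) and (10) use the same residual products as we do, at the true and at the fitted slope. She allows the explanatory variable to have infinite variance. However, her errors have a common covariance matrix and four moments and are independent of the true values, so her theorems do not cover the model of AB.

Here we obtain both halves of the theorem from one scalar identity. AB do not list their moment conditions, so we prove the theorem under a condition that is necessary as well as sufficient. The only limit theorems needed are the law of large numbers, the classical central limit theorem, Slutsky's lemma and dominated convergence.

Subsection 2.1 sets out the model, and subsection 2.2 states the theorem and the identity. Section 3 treats the other three BCES lines. Section 4 illustrates the moment condition, and Section 5 compares the proof with earlier ones. All proofs are in the Appendix. The weighted least squares method of AB, for which they prove no limit theorem, is not considered.

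## 2. Simple Regression

For numbers $a_1,\dots,a_n$ we write
$$\bar a=n^{-1}\sum_{i=1}^n a_i,\qquad \|a\|=\Big(n^{-1}\sum_{i=1}^n a_i^2\Big)^{1/2}$$
for the average and the root mean square. The latter obeys the triangle inequality, and $\|a-\bar a\|\le\|a\|$. As usual, $o_p(1)$ tends to zero in probability and $O_p(1)$ is bounded in probability.

### 2.1. The Statistical Model

Let $X_i=(X_{1i},X_{2i})^T$ be the true values, $\epsilon_i$ the measurement errors, and $\mathbf V_i=(V_{kl,i})$ the reported $2\times2$ error covariance matrix. The triples $(X_i,\epsilon_i,\mathbf V_i)$ are independent and identically distributed, as is implicit in AB, and $X_i$ and $\epsilon_i$ have finite second moments. We observe $(Y_i,\mathbf V_i)$, where
$$Y_i=X_i+\epsilon_i,\qquad E(\epsilon_i\mid X_i,\mathbf V_i)=0,\qquad E(\epsilon_i\epsilon_i^T\mid \mathbf V_i)=\mathbf V_i. \tag{1}$$
In AB the error, given $\mathbf V_i$, is independent of $X_i$ with mean zero and covariance $\mathbf V_i$. This implies (1). The dependence between $\mathbf V_i$ and $X_i$ is unrestricted.

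Let $\mu$ and $\Sigma$ be the mean and covariance matrix of $X_i$. Then
$$E(Y_i)=\mu,\qquad \operatorname{Cov}(Y_i)=\Sigma+E(\mathbf V_i), \tag{2}$$
so $\Sigma$ is estimated by
$$\hat\Sigma=n^{-1}\sum_{i=1}^n\big[(Y_i-\bar Y)(Y_i-\bar Y)^T-\mathbf V_i\big]. \tag{3}$$

### 2.2. The BCES($X_2|X_1$) Estimator

Suppose $\Sigma_{11}>0$. The slope and intercept of the regression of $X_2$ on $X_1$, and their BCES estimators, are
$$\beta_1=\frac{\Sigma_{12}}{\Sigma_{11}},\quad \alpha_1=\mu_2-\beta_1\mu_1,\qquad \hat\beta_1=\frac{\hat\Sigma_{12}}{\hat\Sigma_{11}},\quad \hat\alpha_1=\bar Y_2-\hat\beta_1\bar Y_1. \tag{4}$$
Following AB, put
$$\xi_{1i}=\frac{(Y_{1i}-\mu_1)(Y_{2i}-\alpha_1-\beta_1Y_{1i})+\beta_1V_{11,i}-V_{12,i}}{\Sigma_{11}}, \tag{5}$$
$$\zeta_{1i}=Y_{2i}-\beta_1Y_{1i}-\mu_1\xi_{1i}. \tag{6}$$
Replacing $\mu,\Sigma,\beta_1,\alpha_1$ throughout by $\bar Y,\hat\Sigma,\hat\beta_1,\hat\alpha_1$ defines $\hat\xi_{1i}$ and $\hat\zeta_{1i}$. Estimates may be given any value when a denominator vanishes.

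**Theorem 1.** *Assume the model of subsection 2.1 with $\Sigma_{11}>0$.*

*a) $(\hat\beta_1,\hat\alpha_1)\to(\beta_1,\alpha_1)$ almost surely.*

*Assume also that $E(\xi_{1i}^2)<\infty$, and let $\Gamma_1$ be the covariance matrix of $(\xi_{1i},\zeta_{1i})$. Then*

*b) $\sqrt n\,(\hat\beta_1-\beta_1,\ \hat\alpha_1-\alpha_1)\to N(0,\Gamma_1)$ in distribution;*

*c) the sample covariance matrix of the pairs $(\hat\xi_{1i},\hat\zeta_{1i})$ converges to $\Gamma_1$ in probability.*

By Slutsky's lemma, the confidence intervals of AB therefore have the stated limiting coverage whenever the corresponding variance is positive. The same holds for their confidence ellipse when $\Gamma_1$ is nonsingular.

The idea of the proof is to compare $\xi_{1i}$ with $\hat\xi_{1i}$ before summing over $i$. Write $x_i=Y_{1i}-\mu_1$, $r_i=Y_{2i}-\alpha_1-\beta_1Y_{1i}$ and $q_i=(Y_{1i}-\bar Y_1)^2-V_{11,i}$. Then, exactly,
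$$\Sigma_{11}\xi_{1i}-\hat\Sigma_{11}\hat\xi_{1i}=(\hat\beta_1-\beta_1)\,q_i+\bar x\,r_i+\bar r\,(x_i-\bar x). \tag{7}$$
The $\hat\xi_{1i}$ sum to zero, so the average of (7) expresses the error of the slope through $\bar\xi_1$. Each term on the right has a small coefficient, so the root mean square of (7) shows that $\hat\xi_{1i}$ can replace $\xi_{1i}$ in a sample variance.

The next statement is not needed for Theorem 1. It shows that the moment condition excludes no case in which the slope has a limit law at the rate $\sqrt n$.

**Proposition.** *In the model of subsection 2.1 with $\Sigma_{11}>0$, if $\sqrt n(\hat\beta_1-\beta_1)=O_p(1)$ then $E(\xi_{1i}^2)<\infty$.*

## 3. The Other Regression Lines

Suppose $\Sigma_{12}\ne0$. Each of the remaining lines, $\iota=2,3,4$, has intercept $\alpha_\iota=\mu_2-\beta_\iota\mu_1$. For the inverse regression BCES($X_1|X_2$), put
$$\beta_2=\frac{\Sigma_{22}}{\Sigma_{12}},\qquad \xi_{2i}=\frac{(Y_{2i}-\mu_2)(Y_{2i}-\alpha_2-\beta_2Y_{1i})+\beta_2V_{12,i}-V_{22,i}}{\Sigma_{12}}. \tag{8}$$
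Let $R=[(1+\beta_1^2)(1+\beta_2^2)]^{1/2}$, $h=\beta_2-\beta_1^{-1}$ and $s=\operatorname{sign}\Sigma_{12}$. The bisector and orthogonal slopes (Isobe et al. 1990) are
$$\beta_3=\frac{\beta_1\beta_2-1+R}{\beta_1+\beta_2},\qquad \beta_4=\frac{h+s\sqrt{4+h^2}}{2}, \tag{9}$$
and we put
$$\xi_{3i}=\frac{\beta_3R}{\beta_1+\beta_2}\Big(\frac{\xi_{1i}}{1+\beta_1^2}+\frac{\xi_{2i}}{1+\beta_2^2}\Big),\qquad \xi_{4i}=\frac{|\beta_4|}{\sqrt{4+h^2}}\Big(\frac{\xi_{1i}}{\beta_1^2}+\xi_{2i}\Big). \tag{10}$$
In each case $\zeta_{\iota i}=Y_{2i}-\beta_\iota Y_{1i}-\mu_1\xi_{\iota i}$. Hats again mean that $\bar Y$ and $\hat\Sigma$ replace $\mu$ and $\Sigma$ throughout.

**Theorem 2.** *Assume the model of subsection 2.1 with $\Sigma_{12}\neq0$. With the index $\iota$ in place of 1, conclusion a) of Theorem 1 holds for $\iota=2,3,4$. Conclusions b) and c) hold for $\iota=2$ if $E(\xi_{2i}^2)<\infty$, and for $\iota=3,4$ if $E(\xi_{1i}^2+\xi_{2i}^2)<\infty$.*

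These formulas agree with those of AB except for one sign. Equation (28) of their arXiv version has $\hat\beta_4$ where (10) requires $|\hat\beta_4|$. For a falling relation this reverses $\hat\xi_{4i}$. The estimated variance of the slope is unchanged, but the estimated intercept variance and slope–intercept covariance can be affected.

## 4. An Example

Finite fourth moments of $X_i$ and $\epsilon_i$ imply all the moment conditions above, but they are more than is needed. Let $X_{2i}=\alpha_1+\beta_1X_{1i}+e_i$, where $e_i$ is the intrinsic deviation from the line. Take $X_{1i},e_i,\epsilon_{1i},\epsilon_{2i}$ independent with finite variances, and $\mathbf V_i$ constant. Then
$$\Sigma_{11}\xi_{1i}=(X_{1i}-\mu_1)(e_i+\epsilon_{2i}-\beta_1\epsilon_{1i})+\epsilon_{1i}(e_i+\epsilon_{2i})-\beta_1(\epsilon_{1i}^2-V_{11}).$$
The first two terms are products of independent factors and have finite variance. Hence $E(\xi_{1i}^2)<\infty$ exactly when $\beta_1=0$ or $E(\epsilon_{1i}^4)<\infty$.

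With Gaussian errors, Theorem 1 thus applies to a power-law population with finite variance and infinite fourth moment. If instead $\beta_1\ne0$ and $E(\epsilon_{1i}^4)=\infty$, the Proposition shows that conclusion b) fails. Second moments alone are therefore not enough.

## 5. Discussion

Compared with the proof of AB, relation (7) replaces three asymptotic expansions and the algebra that joins them. It also avoids treating the numerator and denominator of the slope separately. For the power-law population of Section 4, the denominator does not converge at the rate $n^{-1/2}$, although the slope does.

Compared with the sandwich argument, two steps disappear. First, that argument must invert a population and a sample moment matrix to arrive at (5), (6) and their estimates, whereas (7) is already written in these quantities. Second, it needs a separate expansion of the squared estimating function, with a cross term and a quadratic term to be bounded (e.g. KBB, §6.1). Here the triangle inequality is applied to the identity already in hand. With fourth moments one could instead regard the variance estimate as a continuous function of sample moments, but that shortcut misses the power-law case. For normality alone our gain over the normal equations is slight. The saving lies in proving the whole theorem, including the error bars, under the weakest moment condition.

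The ingredients are classical. The averaged form of (7) is the usual treatment of a ratio estimator (Cochran 1977), and is a scalar counterpart of equation (15) of KBB. The comparison of residual products at the true and fitted slopes appears in Martsynyuk (2007). The Lemma below is a weak form of the Marcinkiewicz–Zygmund law with exponent $1/2$. Pairing an $o(\sqrt n)$ bound with a coefficient of order $n^{-1/2}$ is familiar from Owen (1990). The Proposition reduces to the standard converse of the central limit theorem. What we contribute is the arrangement of these ideas around (7).

## Appendix A. Proofs

**Proof of Relation (2) and Theorem 1a).** By (1), $\epsilon_i$ has mean zero and covariance matrix $E(\mathbf V_i)$, and is uncorrelated with $X_i$. This gives (2). The strong law of large numbers then gives $\bar Y\to\mu$ and $\hat\Sigma\to\Sigma$ almost surely, and a) follows by continuity. In particular, a denominator with a nonzero limit is almost surely nonzero for all large $n$, and we ignore the exceptional event from now on. ∎

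**Lemma.** *If $W_1,W_2,\dots$ are identically distributed and $E|W_1|<\infty$, then $\|W\|=o_p(\sqrt n)$.*

**Proof.** Since $t\mapsto\min(1,t)$ is subadditive on $[0,\infty)$,
$$E\min\big(1,\|W\|^2/n\big)\le nE\min\big(1,W_1^2/n^2\big)=E\min\big(n,W_1^2/n\big).$$
The last integrand is at most $|W_1|$ and tends to zero, so dominated convergence applies. ∎

**Proof of Relation (7).** Take $k=1$. We keep the index because the same lines with $k=2$ serve for Theorem 2. Drop the subscript $k$ from $\alpha,\beta,\xi,\zeta$, and set
$$\delta=\hat\beta-\beta,\qquad D=\Sigma_{k1},\qquad \hat D=\hat\Sigma_{k1},$$
$$x_i=Y_{ki}-\mu_k,\qquad r_i=Y_{2i}-\alpha-\beta Y_{1i},\qquad q_i=(x_i-\bar x)(Y_{1i}-\bar Y_1)-V_{k1,i}.$$
The residual from the fitted line is $r_i-\bar r-\delta(Y_{1i}-\bar Y_1)$. The definitions therefore read
$$D\xi_i=x_ir_i+\beta V_{k1,i}-V_{k2,i},$$
$$\hat D\hat\xi_i=(x_i-\bar x)(r_i-\bar r)+\beta V_{k1,i}-V_{k2,i}-\delta q_i.$$
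Subtracting,
$$D\xi_i-\hat D\hat\xi_i=\delta q_i+\bar x\,r_i+\bar r\,(x_i-\bar x), \tag{A1}$$
which is (7) when $k=1$. ∎

**Proof of Theorem 1b) and c).** The variables $x_i$ and $r_i$ have mean zero and finite variance. So does $\xi_i$, because (2) gives $DE(\xi_i)=\Sigma_{k2}-\beta\Sigma_{k1}=0$. Hence $\bar x,\bar r,\bar\xi$ are $O_p(n^{-1/2})$, and $\|x\|,\|r\|,\|\xi\|$ are $O_p(1)$.

*Step 1: the average.* The average of $\hat D\hat\xi_i$ is $\hat\Sigma_{k2}-\hat\beta\hat\Sigma_{k1}=0$, and $\bar q=\hat D$. Averaging (A1) gives
$$D\bar\xi=\hat D\delta+\bar x\bar r. \tag{A2}$$
Since $\hat D\to D\neq0$,
$$\delta=\bar\xi+o_p(n^{-1/2}). \tag{A3}$$

*Step 2: the root mean square.* We have $|q_i|\le W_i+2|\bar Y|^2$, where $W_i=2|Y_i|^2+|V_{k1,i}|$ is integrable. By the Lemma $\|q\|=o_p(\sqrt n)$, while $\delta=O_p(n^{-1/2})$ by (A3). So (A1) gives
$$\|D\xi-\hat D\hat\xi\|\le|\delta|\,\|q\|+|\bar x|\,\|r\|+|\bar r|\,\|x\|=o_p(1).$$
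Since $\hat D\to D\ne0$ and $\|\xi\|=O_p(1)$,
$$\|\hat\xi-\xi\|=o_p(1). \tag{A4}$$

*Step 3: the intercept.* By definition,
$$\zeta_i-\hat\zeta_i=\delta Y_{1i}+\bar Y_1(\hat\xi_i-\xi_i)+(\bar Y_1-\mu_1)\xi_i.$$
The $\hat\xi_i$ average to zero, so the $\hat\zeta_i$ average to $\hat\alpha$. Taking the average and the root mean square again, and using (A3) and (A4), we get
$$\bar\zeta-\hat\alpha=\bar Y_1(\delta-\bar\xi)+(\bar Y_1-\mu_1)\bar\xi=o_p(n^{-1/2}),\qquad \|\hat\zeta-\zeta\|=o_p(1). \tag{A5}$$

*Step 4: conclusion.* The pairs $(\xi_i,\zeta_i)$ are independent and identically distributed, with mean $(0,\alpha)$ and finite variances. The central limit theorem, (A3) and (A5) give b).

The sample standard deviations of two sequences differ by at most the root mean square of their difference. By (A4), (A5) and the law of large numbers, the sample variances of $\hat\xi$, $\hat\zeta$ and $\hat\xi+\hat\zeta$ thus converge in probability to the variances of $\xi_i$, $\zeta_i$ and $\xi_i+\zeta_i$. These three variances determine the covariance matrix linearly, which gives c). ∎

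**Proof of Theorem 2.** Conclusion a) follows by continuity from $\bar Y\to\mu$ and $\hat\Sigma\to\Sigma$. For $\iota=2$, conclusions b) and c) are the case $k=2$ above.

For $\iota=3,4$, note that $\beta_1$ and $\beta_2$ are nonzero with sign $s$, and that almost surely $\operatorname{sign}\hat\Sigma_{12}=s$ for large $n$. So (9) defines continuously differentiable functions near $(\beta_1,\beta_2)$, whose values at $(\hat\beta_1,\hat\beta_2)$ are eventually $\hat\beta_3$ and $\hat\beta_4$. With $\phi=\arctan\beta_1+\arctan\beta_2$ we have $\sin\phi=(\beta_1+\beta_2)/R$ and $\cos\phi=(1-\beta_1\beta_2)/R$, whence $\beta_3=\tan(\phi/2)$. Therefore
$$\frac{d\beta_3}{d\phi}=\frac{\beta_3}{\sin\phi}=\frac{\beta_3R}{\beta_1+\beta_2},\qquad \frac{d\beta_4}{dh}=\frac{s\beta_4}{\sqrt{4+h^2}}=\frac{|\beta_4|}{\sqrt{4+h^2}}.$$
Thus (10) says that $\xi_{\iota i}=c_1\xi_{1i}+c_2\xi_{2i}$ with $c_k=\partial\beta_\iota/\partial\beta_k$. Likewise $\hat\xi_{\iota i}=\hat c_1\hat\xi_{1i}+\hat c_2\hat\xi_{2i}$ with $\hat c_k\to c_k$.

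Differentiability and (A3) for $k=1,2$ give (A3) for $\iota$. The bound
$$\|\hat\xi_\iota-\xi_\iota\|\le\sum_{k=1}^2\big(|\hat c_k|\,\|\hat\xi_k-\xi_k\|+|\hat c_k-c_k|\,\|\xi_k\|\big)$$
gives (A4). Finally, $\xi_{\iota i}$ has mean zero and finite variance, and the $\hat\xi_{\iota i}$ average to zero. Steps 3 and 4 now apply unchanged. ∎

**Proof of the Proposition.** Relation (A2) is algebraic, and $\bar x\bar r=O_p(n^{-1})$ needs only second moments. The hypothesis therefore gives $\sqrt n\,\bar\xi=O_p(1)$.

Let $\varphi$ be the characteristic function of $\xi_i$. Tightness provides a $t>0$ with $|\varphi(t/\sqrt n)|^n\ge\frac12$ for all $n$. If $\xi_i'$ is an independent copy of $\xi_i$, the inequality $1-u\le-\log u$ gives
$$E\Big[n\Big(1-\cos\frac{t(\xi_i-\xi_i')}{\sqrt n}\Big)\Big]=n\big(1-|\varphi(t/\sqrt n)|^2\big)\le\log4.$$
By Fatou's lemma $E(\xi_i-\xi_i')^2<\infty$. By Fubini's theorem $E(\xi_i-c)^2<\infty$ for some constant $c$, so $E(\xi_i^2)<\infty$. ∎
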